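# Batch and Memory Lower Bounds for Model-Free Robust Average-Reward Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust relative value iteration (RVI) Q-learning solves a robust average-reward Markov decision process (MDP) while storing only a value table, but the number of samples in one update is unbounded. We study what is lost when this number is capped at $m$ and the update may be redesigned. For total variation uncertainty on large state spaces, the smallest limiting error of a temporal-difference rule is $\Theta(m^{-2})$, whereas truncated multi-level Monte-Carlo guarantees $O(m^{-1/2})$. With $n$ states and no extra memory, exact convergence requires $m\ge n-1$, $2n-2$ and $\binom n2$ for total variation, Chi-square and worst-case Wasserstein sets, and is impossible for Kullback–Leibler (KL) sets. For KL sets, every bounded-batch scheme with a nondegenerate equilibrium needs twice the memory of the table. This holds even if it only has to output the robust average reward of one policy.

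## 1 Introduction

A robust MDP judges a policy by its worst performance over a set of transition kernels around a nominal one. In the model-free setting the learner samples from the nominal kernel and does not store an estimate of it. Ordinary Q-learning needs one sample per update because its Bellman operator is linear in the kernel. The robust Bellman operator is usually non-linear.

Wang et al. (2023a) proposed robust RVI TD and Q-learning for the average-reward criterion and proved almost sure convergence for five uncertainty sets. For the four non-linear sets they use an unbiased multi-level Monte-Carlo (MLMC) estimator, which draws $2^{N+1}$ samples per entry with $N$ geometric. Later bounded-batch methods either truncate $N$ and accept an error, or keep additional tables. We ask whether these concessions are necessary.

### 1.1 Challenges and Contributions

A bounded batch cannot estimate a non-polynomial function of the kernel without bias. This does not answer the question, because an algorithm need not estimate the Bellman operator. Its mean update only has to vanish at the right place. Our lower bounds therefore cover updates that are biased and non-linear in the table.

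**We find the optimal limiting error under total variation uncertainty.** Every temporal-difference rule with batch $m$ has limiting error $\Omega(m^{-2})$ on some MDP with $2m+3$ states (Theorem 3.1). An explicit rule attains $O(m^{-2})$ almost surely from every initialization (Theorem 3.2). In comparison, every $m$-sample estimator of the Bellman operator has bias $\Omega(m^{-1})$.

**We find the batch needed for exact convergence, within a factor of two.** The five uncertainty sets of Wang et al. (2023a) need constant, linear, linear, quadratic and unbounded batches (Theorem 4.1). The lower bounds allow arbitrary coupling between entries, and they exclude even convergence with positive probability.

**We show that a bounded batch doubles the memory under KL uncertainty.** A nondegenerate scheme needs $2n$ real variables to learn the robust average reward of one policy, however large its fixed batch is (Theorem 4.2). Robust RVI TD uses $n$, and the non-robust problem needs one. The difficulty is that the Bellman equation couples all rows of the kernel, so transcendental terms from different rows might cancel. We exclude this with Ax's theorem.

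These results concern the limits of fixed update rules. They are not sample complexity bounds, and they do not apply to batches that grow over time.

### 1.2 Related Work

**Multi-level estimators.** Liu et al. (2022) brought the estimator of Blanchet and Glynn (2015) to robust Q-learning. For small KL radii, Wang et al. (2023b) obtained a batch that has finite mean but is still unbounded. Wang et al. (2024) and Xu et al. (2025) truncate at a maximal batch $m$. Their bias bounds are of order $m^{-1/2}$ up to logarithms, with a mean batch of order $\log m$.

**Methods with additional memory.** Liang et al. (2024) and Jiao and Li (2026) use one sample per update and several extra variables per state-action pair. Model-based methods, such as that of Yang et al. (2026), store an empirical kernel.

**Elicitation and polynomial methods.** Casalaina-Martin et al. (2017) observed that a statistic identified from $m$ observations has level sets defined by polynomials of degree $m$. We use this observation throughout. For one observation, Frongillo and Kash (2021) showed that eliciting an optimal value generally requires eliciting the optimizer. Theorem 4.2 has this form, but for every batch size and for the solution of a coupled fixed-point equation.

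Counting sign changes along a curve goes back to Minsky and Papert (1969). Chebyshev constructions related to ours appear in Klivans and Servedio (2008) and Slot and Laurent (2021). Non-linear functions of the temporal difference were used by Mihatsch and Neuneier (2002).

## 2 Preliminaries and Problem Formulation

**Robust average-reward MDPs.** The states are $\mathcal S=\{1,\dots,n\}$ with $n\ge3$, and there are $A$ actions. A state-action pair $i$ has a known reward $r_i\in[0,1]$ and an unknown nominal next-state distribution $p_i$. Write $P=(p_i)_i$. The all-ones vector is $e$, the point mass at $x$ is $e_x$, and $\|\cdot\|$ is the sup norm.

Fix a radius $0<\delta<1/2$. Each distribution $p$ has an uncertainty set $\mathcal P(p)$, with support function
$$\sigma_p(z)=\min_{q\in\mathcal P(p)}q\cdot z .$$
Section 5 lists the sets and their dual formulas. In each case $\sigma_p(z)$ is convex in $p$ and 1-Lipschitz in $z$.

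For a table $Q$ let $V_Q(s)=\max_aQ(s,a)$. An *offset* is a Lipschitz function $f$ with $f(Q+ce)=f(Q)+\nu c$ for a fixed $\nu\in(0,1]$. Wang et al. (2023a) take $\nu=1$. The vector of temporal differences of pair $i$, indexed by the next state, is
$$z_i(Q)=V_Q+\big(r_i-f(Q)-Q(i)\big)e .$$
Robust RVI Q-learning seeks a solution of
$$\sigma_{p_i}(z_i(Q))=0\quad\text{for all }i. \tag{1}$$
At a solution, $f(Q)$ is the optimal robust average reward $g^*$ and the greedy policy is optimal (Wang et al., 2023a, Lemma 4.1).

Call $p$ *anchored* if every $q\in\mathcal P(p)$ has $q_1>0$, and call $P$ anchored if all its rows are. Anchored kernels satisfy the unichain assumption of Wang et al. (2023a). Their Bellman operator is a span contraction, since all admissible rows share mass on state 1. Hence (1) has a unique solution $Q^*$, which is Lipschitz in $r$. It is also continuous in $P$ on the open set $\mathcal K$ of anchored kernels with positive entries.

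**Bounded batches.** At time $t$ the learner receives $X_t=(X_{t,i})_i$, where $X_{t,i}$ consists of $m$ fresh independent samples from $p_i$. Stepsizes $\alpha_t>0$ are deterministic, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. The mean of any function of $X_t$ is a polynomial of degree at most $m$ in each row of $P$.

## 3 Optimal Limiting Error with a Bounded Batch

This section treats the total variation set $\{q:\frac12\|q-p\|_1\le\delta\}$. By duality (Iyengar, 2005),
$$\sigma_p(z)=\max_{\eta\in\mathbb R}\Big\{\sum_xp_x\min(z_x,\eta)-\delta(\eta-\min z)\Big\}, \tag{2}$$
and the maximum is attained at an entry of $z$.

A *TD rule* is a continuous function $\psi:\mathbb R^n\times\mathcal S^m\to\mathbb R$ with two properties:

- $|\psi(z,\cdot)|\le C(1+\|z\|)$ for some constant $C$;
- its mean $h(z,p)$ under $p$ is nonpositive whenever all entries of $z$ are negative.

It defines the algorithm
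$$Q_{t+1}(i)=Q_t(i)+\alpha_t\,\psi\big(z_i(Q_t),X_{t,i}\big). \tag{3}$$
Robust RVI Q-learning has this form, with $\psi$ an estimator of $\sigma_{p_i}(z)$.

A rule is *$\varepsilon$-accurate* if $\limsup_t\|Q_t-Q^*\|\le\varepsilon$ almost surely for all rewards, anchored kernels, initial tables and stepsizes. Wang et al. (2023a) prove this guarantee with $\varepsilon=0$ and an unbounded batch.

**Theorem 3.1 (Lower bound).** *Let $n\ge2m+3$ and $A\ge2$, and let the offset depend on $Q$ only through $V_Q$. Every $\varepsilon$-accurate TD rule with batch $m$ has*
$$\varepsilon\ge\frac{\min\{\delta,1-2\delta\}}{768\,(m+1)^2}.$$

The same bound holds for 1-Wasserstein sets with the discrete metric, since these are total variation sets. The proof also covers randomized rules whose output is nonrandom when all samples coincide, such as truncated MLMC.

We next construct a matching rule. Let $k=\lfloor(m+2)/3\rfloor$, let $T_k$ be the Chebyshev polynomial, and put
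$$\phi(u)=u\left(\frac{T_k(1+u)-1}{k^2u}\right)^3=\sum_{j=1}^{3k-2}a_ju^j .$$
With $\bar z=z/(1+\|z\|)$, define
$$\psi(z,x_1,\dots,x_m)=\int_{-1}^1\sum_ja_j\prod_{l=1}^j\Big(\min(\bar z_{x_l},\eta)-\delta(\eta-\min\bar z)\Big)\,d\eta . \tag{4}$$

**Theorem 3.2 (Matching rule).** *Let $m\ge36/\sqrt\delta$ and $f(Q)=\delta\min_sV_Q(s)$. For all $n$ and $A$, rule (4) is a TD rule and is $648/(\delta m)^2$-accurate. In particular, $\limsup_t|f(Q_t)-g^*|\le648/(\delta m^2)$ almost surely.*

**Remark 3.3.** Suppose $z$ takes the values 0 and 1, the latter with probability $\tau$. Then $\sigma_p(z)=(\tau-\delta)_+$. Polynomials of degree $m$ approximate $|x|$ on $[-1,1]$ with error $\Omega(1/m)$ (Bernstein, 1914), so every $m$-sample estimator has worst-case bias $\Omega(\delta/m)$. Rule (4) does better because it only reproduces the sign of $\sigma_p(z)$. Its variance may be very large, and we claim no finite-sample advantage for it.

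## 4 Exact Convergence with a Bounded Batch

We now drop the structure of (3). A *scheme* with memory $D$ is a recursion
$$\theta_{t+1}=\theta_t+\alpha_t\Psi(\theta_t,X_t),\qquad\theta_t\in\mathbb R^D,$$
where $\Psi$ is continuous in $\theta$ on a dense open set. Here $X_t$ may also contain an independent random seed with finitely many values. The map $\Psi$, the stepsizes and the law of $\theta_0$ may depend on everything except $P$. Write $H(\theta,P)=\mathbb E_P\Psi(\theta,X_t)$.

### 4.1 Schemes That Store Only the Table

A scheme with $\theta_t=Q_t$ is *exact* if, for almost every $P\in\mathcal K$, it converges to $Q^*$ with positive probability. Define $m_0$ as follows.

| Uncertainty set | Total variation | Chi-square | Wasserstein | KL |
|---|---|---|---|---|
| $m_0$ | $n-1$ | $2n-2$ | $\binom n2$ | $\infty$ |

**Theorem 4.1 (Batch needed for exactness).**

1. *For every offset there is a nonempty open set of rewards for which no scheme with $m<m_0$ is exact. In the Wasserstein case this holds for a suitable metric.*
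2. *If $m_0<\infty$ and $f$ is linear, then for almost every reward, and every metric, there is an exact scheme with $m=2m_0$.*

The scheme in part 2 is only shown to converge locally. Its success probability tends to one as $Q_0\to Q^*$ and $\sum\alpha_t^2\to0$.

### 4.2 Schemes with Additional Memory

A scheme *learns a target $\tau(P)$ regularly* on an open set $U$ of kernels if there is a continuous readout $\rho$ with the following property. For each $P\in U$, the field $H(\cdot,P)$ has a zero $\theta$ such that $\rho(\theta)=\tau(P)$, $\Psi$ is $C^1$ near $\theta$, and $\partial_\theta H(\theta,P)$ is invertible.

This is the usual nondegeneracy condition in central limit theorems for stochastic approximation. It does not involve the stepsizes, so it also covers several timescales.

Let $\mathcal U\subset\mathcal K$ be the open set of kernels at which greedy actions are unique and each $z_i(Q^*)$ has distinct entries, at least one of them negative. The last condition says that the adversary cannot move all mass to the worst state. The set $\mathcal U$ is nonempty for the rewards constructed in Theorem 4.1.

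**Theorem 4.2 (Memory needed for KL sets).** *Consider KL uncertainty, any finite $m$, and any nonempty open $U\subset\mathcal U$.*

1. *If $A=1$, every scheme that learns the number $g^*$ regularly on $U$ has $D\ge2n$.*
2. *Every scheme that learns $Q^*$ regularly on $U$ has $D\ge2nA$.*
3. *For linear $f$, a scheme with $m=1$ and $D=2nA$ learns $Q^*$, and hence $g^*$, regularly on $\mathcal U$.*

**Remark 4.3.** Without robustness, $D=m=1$ suffices in part 1. By the Markov chain tree theorem, the average reward is a ratio $F(P)/G(P)$ of polynomials that are affine in each row. One can therefore take $H=F-\theta G$.

## 5 Case Studies

The proofs in Section 4 rest on the level sets
$$\Sigma(z)=\{p\text{ positive and anchored}:\sigma_p(z)=0\}.$$
Call $z$ *hard* if no nonzero polynomial function on the simplex of degree at most $m$ vanishes on $\Sigma(z)$.

**Lemma 5.1.** *Take any of the four non-linear sets, with a suitable metric in the Wasserstein case, and let $m<m_0$. There is a nonempty open cone $O$ of vectors with $z_1<0<z_2<\dots<z_n$ such that $\Sigma(z)\ne\emptyset$ on $O$, and all $z\in O$ outside a meagre set are hard.*

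We describe the level sets below, for positive $p$ and $z_1<\dots<z_n$. The lemma is proved in Appendix C.

### 5.1 Linear Model: Contamination Uncertainty Set

Here $\sigma_p(z)=(1-\delta)p\cdot z+\delta z_1$. The level set lies in one hyperplane, and one sample per update suffices (Wang et al., 2023a).

### 5.2 Non-Linear Models

**Total variation.** By (2), $\sigma_p(z)=\max_jF_j(p)$, where
$$F_j(p)=\sum_xp_x\min(z_x,z_j)-\delta(z_j-z_1).$$
Note that $F_1=z_1$ does not depend on $p$.

**Chi-square.** For the set $\{q:\sum_x(q_x-p_x)^2/p_x\le\delta\}$, duality gives (Duchi and Namkoong, 2021)
$$\sigma_p(z)=\max_\eta\Big\{\eta-\big((1+\delta)\textstyle\sum_xp_x(\eta-z_x)_+^2\big)^{1/2}\Big\}.$$
The objective is concave. Let $c=1/(1+\delta)$ and $z_1<0$. Setting the objective and its derivative to zero at $\eta=1/\lambda$ shows that $\sigma_p(z)=0$ exactly when some $\lambda>0$ satisfies
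$$\sum_xp_x(1-\lambda z_x)_+=c,\qquad\sum_xp_x(1-\lambda z_x)_+z_x=0 . \tag{5}$$
Suppose exactly the first $j$ terms are active; necessarily $j\ge2$. With $M_l=\sum_{x\le j}p_xz_x^l$, equations (5) become $\lambda=M_1/M_2$ and
$$F_j(p):=(M_0-c)M_2-M_1^2=0 .$$

**Wasserstein.** For the $l$-Wasserstein ball of a metric $d$, put $c_{xy}=(d(x,y)/\delta)^l$ and $\varphi_\lambda(x)=\min_y(z_y+\lambda c_{xy})$. Then (Gao and Kleywegt, 2023)
$$\sigma_p(z)=\max_{\lambda\ge0}F_\lambda(p),\qquad F_\lambda(p)=\sum_xp_x\varphi_\lambda(x)-\lambda .$$
The maximum is attained at $\lambda=0$, where $F_0=z_1$, or at a breakpoint of some $\varphi_\cdot(x)$. Only states $y\le x$ matter in $\varphi_\lambda(x)$, so there are at most $\binom n2$ breakpoints.

**KL divergence.** For the set $\{q:\sum_xq_x\log(q_x/p_x)\le\delta\}$, duality gives (Hu and Hong, 2013)
$$\sigma_p(z)=\sup_{\beta>0}-\beta^{-1}\Big(\delta+\log\sum_xp_xe^{-\beta z_x}\Big).$$
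If $z_1<0$, then $\sigma_p(z)=0$ exactly when the strictly convex function $\beta\mapsto\sum_xp_xe^{-\beta z_x}$ has minimum $e^{-\delta}$ at some $\beta>0$. That is,
$$\sum_xp_xe^{-\beta z_x}=e^{-\delta},\qquad\sum_xp_xz_xe^{-\beta z_x}=0 . \tag{6}$$
This $\beta$ is unique. For fixed $(\beta,z)$, equations (6) cut out an affine set of codimension two in the simplex, because $e^{\beta z}$ is not an affine function of $z$ on three distinct points.

## 6 Conclusion

The unbounded batches of robust RVI Q-learning cannot be removed for free. Under total variation uncertainty, a cap of $m$ costs TD rules a limiting error of order exactly $m^{-2}$ on large state spaces. Under KL uncertainty, any cap prevents exact convergence with the table alone, and regular schemes must double the memory. We leave open the optimal limiting errors for Chi-square and KL sets, and whether regularity can be dropped from Theorem 4.2.

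## A Limiting Error under Total Variation

### A.1 Proof of Theorem 3.1

Put $k=m+1$, $b=\min\{\delta,1-2\delta\}/4$ and $\gamma=b/(32k^2)$. Suppose that a rule is $\varepsilon$-accurate with $\varepsilon<\gamma/6$. We derive a contradiction.

**Step 1: a quadratic curve along which $\sigma$ oscillates.** Give states $1,\dots,2k+1$ the values $v_x=(x-1)/(2k)$. Any further states get value zero and probability zero. For $\xi\in[1,2]$ define $p^\xi$ by its tail probabilities
$$p^\xi\Big(v>\frac j{2k}\Big)=\delta+b\Big(2\xi-\xi^2\,\frac{2j+1}{2k}\Big),\qquad j=0,\dots,2k-1 .$$
These decrease in $j$ and lie in $(0,1-\delta)$. So $p^\xi$ is an anchored distribution, and its entries are quadratic in $\xi$.

At a grid point $\eta$, summing the tails shows that the objective in (2) for the vector $v$ equals $b-b(1-\xi\eta)^2$. With $w=v/2$ we get
$$\sigma_{p^\xi}(w)=\frac b2-\frac b2\min_x(1-\xi v_x)^2 .$$
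Consider the $2k+1$ *test distributions* given by $\xi=4k/l$ for $l=2k,\dots,4k$. For even $l$ the support function equals $b/2$. For odd $l$ it is at most $b/2-\gamma$.

**Step 2: the drift fails on an interval.** Let $J$ be the open middle third of $(b/2-\gamma,b/2)$. We claim that there are a test distribution $p$ and an open interval $B\subset J$ such that
$$\big(\sigma_p(w)-y\big)\,h(w-ye,p)\le0\quad\text{for all }y\in B. \tag{7}$$

If this product is negative for some $y\in J$ and some test distribution, continuity gives (7). Otherwise, for every $y\in J$, the polynomial $\xi\mapsto h(w-ye,p^\xi)$ alternates weakly in sign at $2m+3$ points. Its degree is at most $2m$, so its divided difference over these points is zero. All terms of that divided difference have the same sign, so all the values vanish. Then (7) holds with $B=J$.

**Step 3: a reference MDP.** Let every pair move to state 1, with $r(s,a)=\frac12+w_s$. Fix any stepsizes and start from $Q_0(s,a)=w_s$.

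All pairs have the same vector $z_i$ and the same samples. Hence $Q_t(s,a)=w_s+c_t$, where $c_{t+1}=c_t+\alpha_t\chi(c_t)$ for a continuous function $\chi$. The solution is $Q^*(s,a)=w_s+c^*$, where $f(w)+\nu c^*=\frac12$ and we write $f$ as a function of $V_Q$.

By accuracy $c_t$ is bounded, so its steps tend to zero. It also converges. Otherwise every point strictly between its lower and upper limits is crossed infinitely often in both directions. This forces $\chi=0$ on that interval, and the sequence would stop on entering it. The limit is within $\varepsilon<1/8$ of $c^*$.

**Step 4: one modified pair.** Choose a pair $i$ at the state with $w_s=\frac12$. Give it reward 0 and the row $p$ from (7). Start at a late time $t_0$, using the stepsizes $(\alpha_t)_{t\ge t_0}$, with all other entries equal to $w_s+c_{t_0}$.

As long as $Q_t(i)\le\frac12+c_t$, the other entries evolve as in Step 3. Moreover $z_i(Q_t)=w-y_te$, where $y_t=Q_t(i)+f(w)-(1-\nu)c_t$. Thus
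$$y_{t+1}=y_t+\alpha_t\psi(w-y_te,X_{t,i})-(1-\nu)(c_{t+1}-c_t). \tag{8}$$
The condition $Q_t(i)\le\frac12+c_t$ reads $y_t\le1+\nu(c_t-c^*)$. For large $t_0$ it holds whenever $y_t\le\frac34$. The true solution corresponds to $c=c^*$ and $y=\sigma_p(w)$.

Start (8) at the midpoint of $B$. Let $I$ be any bounded open interval on which $h(w-ye,p)\le0$ and whose midpoint is at least $y_{t_0}$. For large $t_0$ the following hold:

- The sequence $(c_t)_{t\ge t_0}$ oscillates by at most $|I|/10$.
- By the linear growth of $\psi$, a step from below $I$ lands below the midpoint of $I$.
- By Doob's inequality, with probability at least $3/4$ the martingale $\sum_{t\ge t_0}\alpha_t\mathbf 1\{y_t\in I\}(\psi-h)$ oscillates by at most $|I|/10$.

On this event $y_t$ rises by at most $|I|/5$ during each stay in $I$, so it never reaches the upper end of $I$. The symmetric statement holds for intervals on which $h\ge0$.

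Apply this to $B$, and to $(\frac12,\frac34)$, where all entries of $w-ye$ are negative. With probability at least $1/2$, the sequence stays below $\frac34$ and never leaves $B$ on the side of $\sigma_p(w)$. On that event, for all $t$,
$$\gamma/3\le|y_t-\sigma_p(w)|\le2\|Q_t-Q^*\| .$$
This contradicts $\varepsilon<\gamma/6$. ∎

### A.2 Proof of Theorem 3.2

**Lemma A.1.** *Let $\epsilon=108/m^2$. The mean of (4) satisfies $h(z,p)<0$ if $\sigma_p(z)<0$, and $h(z,p)>0$ if $\sigma_p(z)\ge\epsilon(1+\|z\|)$.*

*Proof.* Let $L(\eta)$ be the objective in (2) for $\bar z$. By independence, $h=\int_{-1}^1\phi(L(\eta))\,d\eta$. On $[-1,1]$ the function $L$ is concave, nonconstant and at least $-2$. Its maximum is $\bar\sigma=\sigma_p(z)/(1+\|z\|)$.

Put $\tau=2/k^2$. We have $T_k(1+u)\ge1+k^2u$ for $u\ge0$, and $0\le1-T_k(1-s)\le\min(2,k^2s)$ for $0\le s\le2$. Therefore
$$\phi(u)\ge u\quad(u\ge0),\qquad0\le-\phi(-s)\le\min\Big(\tau,\frac{\tau^3}{s^2}\Big)=\int_{\max(s,\tau)}^\infty\frac{2\tau^3}{x^3}\,dx\quad(0<s\le2).$$

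If $\bar\sigma<0$, then $\phi(L)\le0$. It is not identically zero, because $L$ is nonconstant and $\phi$ has finitely many roots. Hence $h<0$.

Now let $\bar\sigma\ge6\tau$, and let $\ell>0$ be the length of $\{L\ge\bar\sigma/2\}$. By concavity, shrinking $\{L\ge-x\}$ toward a maximizer by the factor $\bar\sigma/(2\bar\sigma+2x)$ maps it into $\{L\ge\bar\sigma/2\}$. So its length is at most $2\ell(1+x/\bar\sigma)$. Fubini's theorem gives
$$h\ge\frac{\ell\bar\sigma}2-\int_\tau^\infty\frac{2\tau^3}{x^3}\,2\ell\Big(1+\frac x{\bar\sigma}\Big)dx=\ell\Big(\frac{\bar\sigma}2-2\tau-\frac{4\tau^2}{\bar\sigma}\Big)>0 .$$
Finally $6\tau\le\epsilon$, since $k\ge m/3$. ∎

The function $\psi$ is bounded and continuous, so the lemma shows that it is a TD rule.

**Direction of the drift.** For the chosen offset, $\sigma_{p_i}(z_i(Q))=\mathbf TQ(i)-Q(i)$, where
$$\mathbf TQ(i)=r_i+\max_\eta\{p_i\cdot\min(V_Q,\eta)-\delta\eta\}.$$
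The map $\mathbf T$ is monotone and satisfies $\mathbf T(Q+ce)=\mathbf TQ+(1-\delta)ce$. It is therefore a $(1-\delta)$-contraction, and $0\le Q^*\le1/\delta$. By (1), zero lies between the smallest and largest entries of $z_i(Q^*)$, so $\|z_i(Q^*)\|\le1/\delta$.

Let $R=\|Q-Q^*\|\ge R_0:=6\epsilon/\delta^2$. Call $i$ *leading* if $|Q(i)-Q^*(i)|\ge(1-\delta/2)R$. For leading $i$, the number $\sigma_{p_i}(z_i(Q))$ has the sign of $Q^*(i)-Q(i)$ and modulus at least $\delta R/2$. Since $\epsilon\le\delta/12$,
$$\epsilon(1+\|z_i(Q)\|)\le\epsilon\Big(\frac3{2\delta}+3R\Big)\le\frac{\delta R}2 .$$
By Lemma A.1, the drift $h_i(Q)=h(z_i(Q),p_i)$ of every leading coordinate points strictly toward $Q^*(i)$.

**Removing the noise.** The noise terms $N_t$ are bounded martingale differences, so $\sum\alpha_tN_t$ converges almost surely. Put $\tilde Q_t=Q_t+\sum_{s\ge t}\alpha_sN_s$ and $\tilde R_t=\|\tilde Q_t-Q^*\|$. Then $\tilde Q_{t+1}(i)=\tilde Q_t(i)+\alpha_th_i(Q_t)$. Both $\tilde Q_t-Q_t$ and $\tilde Q_{t+1}-Q_t$ tend to zero.

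Fix $R_1>R_0$. For large $t$ with $\tilde R_t\ge R_1$, any coordinate $i$ attaining $\tilde R_{t+1}$ is leading for $Q_t$, and the errors of $Q_t,\tilde Q_t,\tilde Q_{t+1}$ at $i$ have the same sign. Hence
$$\tilde R_{t+1}\le\tilde R_t-\alpha_t|h_i(Q_t)| .$$
The iterates are therefore bounded, and by compactness these values $|h_i(Q_t)|$ are bounded away from zero. Since $\sum\alpha_t=\infty$ and the steps vanish, $\limsup\tilde R_t\le R_1$. Letting $R_1$ decrease to $R_0=648/(\delta m)^2$ proves the theorem. ∎

## B Proof of Theorem 4.1

We first note that each map $Q\mapsto z_i(Q)$ is open. Adding a small number $\xi_s$ to all entries at each state $s$ changes $z_i$ by $\xi$ plus a small multiple of $e$. Adding $ce$ to the table then changes $z_i$ by $-\nu ce$, which can cancel that multiple.

### B.1 The Lower Bound

Take $\bar z\in O$ with span less than one, and choose rewards $\bar r(s,a)=\bar z_s+\text{const}\in(0,1)$. For a suitable $c$, the table $\bar r+ce$ has $z_i=\bar z$ for all $i$.

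Fix any reward near $\bar r$ and suppose a scheme is exact. There is a nonempty open set $W$ of tables on which $\Psi$ is continuous and all $z_i(Q)$ lie in $O$. By (1), each $Q\in W$ equals $Q^*(P)$ precisely for the kernels $P\in\mathcal K$ in the nonempty set $\prod_i\Sigma(z_i(Q))$. Let $U$ be the nonempty open set $\{P\in\mathcal K:Q^*(P)\in W\}$.

**Step 1: the mean update vanishes on $W$.** On the event $Q_t\to Q^*(P)\in W$, the noise series converges. Since $\sum\alpha_t=\infty$, this forces $H(Q^*(P),P)=0$. The identity holds for almost every $P\in U$, and so for every $P\in U$ by continuity.

Thus $H(Q,\cdot)$ vanishes on $\prod_i\Sigma(z_i(Q))$. If all $z_i(Q)$ are hard, treating one row at a time gives $H(Q,\cdot)\equiv0$. Such $Q$ are dense in $W$, because the maps $z_i$ are continuous and open. Hence $H(Q,\cdot)\equiv0$ for all $Q\in W$.

**Step 2: the update itself vanishes on $W$.** We use a no-atom argument of the kind in Pemantle (1990). Suppose $\Psi_j(Q,x)\ne0$ for some $Q\in W$, some coordinate $j$ and some possible batch $x$. Take a small ball around $Q$, and a kernel whose solution lies in the ball and is the limit with positive probability.

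Inside the ball, the increments of $Q_t(j)$ are $\alpha_t\xi_t$, where $\xi_t$ is conditionally centered, bounded, and has conditional variance bounded below. For some $t_0$, with positive probability the iterates stay in the ball from $t_0$ on and converge to $Q^*$.

Let $M_t$ follow $Q_t(j)$ from $t_0$ until the iterates are outside the ball, and then use independent increments $\pm\alpha_t$. Then $\Pr(M_\infty=Q^*(j))>0$.

Put $s_t^2=\sum_{u\ge t}\alpha_u^2$. Given the past at time $t$, the variable $M_\infty-M_t$ is centered and has second moment at least $cs_t^2$. By Burkholder's inequality its fourth moment is at most $Cs_t^4$. By Hölder's inequality it takes each sign with probability at least a constant $c'>0$. So the conditional probability of $\{M_\infty=Q^*(j)\}$ never exceeds $1-c'$. This contradicts Lévy's zero–one law.

**Step 3: conclusion.** The iterates stop on entering $W$. So, for almost every $P\in U$, the point $Q^*(P)$ is an atom of some $Q_t$. The laws of $Q_t$ under different positive kernels are mutually absolutely continuous. These atoms therefore form one countable set.

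However, each $\Sigma(z)$ with $z\in O$ is a null set. The convex function $p\mapsto\sigma_p(z)$ is negative at some positive $p$, and it vanishes at most once on each ray from that point. Countably many fibers of $Q^*$ thus cannot cover almost all of $U$. ∎

### B.2 The Upper Bound

Up to a null set, split $\mathbb R^n$ into finitely many open cones invariant under adding multiples of $e$. Choose them so that the order of the entries, and the order of the Wasserstein line crossings, is fixed on each cone.

On each cone, multiply $\min z$ by the factors $F_j$ with $j\ge2$, or by the factors $F_\lambda$ at the breakpoints. The result is a nonzero polynomial in $(z,p)$, of degree at most $m_0$ in $p$, that vanishes whenever $\sigma_p(z)=0$. Let $F$ be its squarefree part.

Then $F(V-ye,p)$ is squarefree in $(V,y,p)$. For almost every $(V,p)$ it therefore has only simple roots in $y$, one of which is $\sigma_p(V)$. Near such a root, $\sigma$ is analytic and $F=\kappa\sigma$ with $\kappa$ analytic and nonzero.

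For fixed $P$, equation (1) gives a bi-Lipschitz correspondence between $r$ and $Q^*$. By Fubini's theorem, for almost every $(r,P)$ the greedy actions are unique and every pair $(V_{Q^*},p_i)$ is as above. The map $Q\mapsto(\sigma_{p_i}(z_i(Q)))_i$ is then analytic near $Q^*$. Being bi-Lipschitz, it has an invertible derivative. Hence
$$\mathcal L(Q)=\sum_iF(z_i(Q),p_i)^2$$
has a nondegenerate minimum at $Q^*$.

The field $-\nabla\mathcal L$ has degree at most $2m_0$ in each row. Replacing its monomials by products of sample indicators gives an unbiased update $\Psi$ with batch $2m_0$.

Near $Q^*$ we have $\langle H,Q-Q^*\rangle\le-c\|Q-Q^*\|_2^2$. So $\|Q_t-Q^*\|_2^2+C\sum_{u\ge t}\alpha_u^2$ is a nonnegative supermartingale until the iterates leave a small ball. Its expected decrease is at least $2c\alpha_t\|Q_t-Q^*\|_2^2$. The maximal inequality and supermartingale convergence give $Q_t\to Q^*$ with probability near one, provided the initial value is small.

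Finally, draw $Q_0$ from a law of full support and skip each update with probability $1/2$. With positive probability the iterate starts near $Q^*$ and waits there until the remaining stepsizes are small. The scheme is therefore exact. ∎

## C Case Studies: Proof of Lemma 5.1

Since $\Sigma(z)$ is unchanged by positive scaling of $z$, it suffices to find an open set $O$.

For the first three models we use one observation. Let $F$ be an irreducible polynomial that changes sign arbitrarily near a point $p^\circ$ of the simplex. Suppose that all positive zeros of $F$ near $p^\circ$ lie in $\Sigma(z)$. These zeros form a set of dimension $n-2$, whereas coprime polynomials share a zero set of smaller dimension. So $F$ divides every polynomial that vanishes on $\Sigma(z)$.

### C.1 Total Variation Uncertainty Set

Take $0<z_2<\dots<z_n$ and $z_1<0$ close to zero. For $j\ge2$ let $p^\circ=(1-\tau)e_1+\tau e_j$, with $\tau=\delta+|z_1|/(z_j-z_1)$.

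The objective in (2) increases strictly up to $z_j$ and then decreases strictly. So $F_j(p^\circ)=0$ and all other factors are negative at $p^\circ$. Also, $F_j$ changes sign along the edge from $e_1$ to $e_j$. Nearby distributions are anchored because $1-\tau>\delta$. This gives $n-1$ distinct linear factors.

### C.2 Chi-Square Uncertainty Set

Use the same vectors and edges. On edge $j$ with $z_1=0$, we have $F_j=z_j^2\tau(1-c-\tau)$. For small $z_1<0$, the polynomial $F_j$ therefore changes sign at a point $p^\circ$ with $\tau$ near $1-c$.

At this point $\lambda=M_1/M_2$ is close to $1/z_j$. It is smaller than $1/z_j$, because
$$M_2-z_jM_1=(1-\tau)z_1(z_1-z_j)>0 .$$
So exactly $j$ terms are active in (5), and nearby positive zeros of $F_j$ satisfy $\sigma_p(z)=0$. They are anchored: $q_1=0$ forces $\sum q_x^2/p_x\ge1/(1-p_1)>1+\delta$, since $p_1$ is near $c>1/2$.

The homogenization of $F_j$ is $(M_0-c\sum_xp_x)M_2-M_1^2$, and its three linear forms are independent. For $j<n$, only the first involves $p_n$, and $M_1,M_2$ are independent. For $j=n$, use a Vandermonde determinant. The quadratic form thus has rank three and is irreducible.

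Its coefficient of $p_x^2$ is nonzero exactly when $x\le j$. So the $n-1$ quadratic factors are distinct, and their total degree is $2n-2$.

### C.3 Wasserstein Distance Uncertainty Set

For $y<x$ put $c_{xy}=c_{yx}=R(2-y/x)$, with $R$ large. All nonzero distances $\delta c_{xy}^{1/l}$ are within a factor of two of each other, so they form a metric. Take $z_1=-1$ and $z_2=1$, and let the gaps $g_y=z_{y+1}-z_y$ satisfy $g_{y+1}=2ng_y$.

For fixed $x$ and $y<x$, the lines $z_y+\lambda c_{xy}$ and $z_{y+1}+\lambda c_{x,y+1}$ cross at
$$\lambda_{xy}=\frac{g_y}R\times\begin{cases}x,&y<x-1,\\ x/(x+1),&y=x-1.\end{cases}$$
These $\binom n2$ numbers are distinct and increase with $y$, so each is a breakpoint. The smallest is $\lambda_{21}$. For $\lambda\ge\lambda_{21}$ we have $\varphi_\lambda(1)=z_1$ and $\varphi_\lambda(2)=z_2$.

For $x\ge3$, put mass $2/(c_{xy}+c_{x,y+1})\le2/R$ on $x$ and the rest on states 1 and 2. For $x=2$, use only states 1 and 2. In both cases
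$$F_{\lambda_{xy}}(p)=p_1z_1+p_2z_2+O(1/R).$$
This changes sign at a point $p^\circ$ with $p_1,p_2=\frac12+O(1/R)$.

At $p^\circ$, the left and right slopes of $\lambda\mapsto F_\lambda$ at $\lambda_{xy}$ are $p_xc_{xy}-1>0$ and $p_xc_{x,y+1}-1<0$. So $F_0$ and all other factors are negative there. Nearby distributions are anchored because $Rp_1>1$. This gives $\binom n2$ distinct linear factors, and the argument persists under small changes of $z$.

### C.4 KL-Divergence Uncertainty Set

An *algebraic arc* is an analytic curve whose coordinates are algebraic functions of its parameter. Suppose a set is defined near a point by polynomial equations with independent gradients. By the implicit function theorem, it is locally a union of algebraic arcs through that point.

**Lemma C.1.** *Let $\min z<0$, and let the entries of $z$ be linearly independent over $\mathbb Q$. Along every algebraic arc of positive distributions with $\sigma_p(z)=0$, the solution $\beta$ of (6) is constant.*

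*Proof.* Suppose not. Distinct exponential functions of $\beta$ are linearly independent, so the $n$ functions $E_x=e^{-\beta z_x}$ are algebraically independent over $\mathbb R$. By (6), they satisfy two independent linear equations over the field $\mathbb R(p)$, which has transcendence degree at most one. So $\mathbb R(p,E)$ has transcendence degree at most $n-1$, a contradiction. ∎

Take $z$ as in C.1. Since $\delta<\log2$, every $p$ with $p_1\ge\frac12$ is anchored. For the same reason, a fixed positive $p$ with $p_1=\frac12$ has $\sigma_p(z)>0$ when $|z_1|$ is small. Since $\sigma_p(z)<0$ near $e_1$, the set $\Sigma(z)$ is nonempty. It is an analytic hypersurface, because the gradient $(e^{-\beta z_x})_x$ of $p\mapsto\min_\beta\sum_xp_xe^{-\beta z_x}$ is not a multiple of $e$.

Outside a meagre set, the entries of $z$ are independent over $\mathbb Q$. Suppose that a nonzero polynomial vanishes on $\Sigma(z)$, and choose one, $G$, of least degree. Its gradient is nonzero at some point of $\Sigma(z)$, and near that point $\Sigma(z)=\{G=0\}$. By Lemma C.1, $\beta$ is constant there. Then (6) puts a piece of a hypersurface inside a set of codimension two, which is impossible. So $z$ is hard for every $m$. ∎

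## D Proof of Theorem 4.2

**Lemma D.1.** *Suppose a scheme learns a continuous target $\tau$ regularly on $U$. There is a nonempty open $U'\subset U$ such that every $P\in U'$ lies in a manifold $Z$ on which $\tau$ is constant, and which is defined near $P$ by at most $D$ polynomial equations with independent gradients.*

*Proof.* By the implicit function theorem, the nondegenerate zeros of $H$ are covered by countably many graphs of $C^1$ maps $\theta_k(P)$. Each map gives the only zero in some ball.

The relatively closed sets $\{P:\rho(\theta_k(P))=\tau(P)\}$ cover $U$. By Baire's theorem, one of them contains a nonempty open set $U'\subset U$. Shrink $U'$ so that $\theta_k$ has constant rank $d\le D$.

Fix $P\in U'$ and $\theta=\theta_k(P)$. Then
$$Z=\{P'\in U':H(\theta,P')=0\}=\theta_k^{-1}(\theta)$$
is a manifold of codimension $d$, and $\tau=\rho(\theta)$ on it. The matrix $\partial_PH=-\partial_\theta H\,\partial_P\theta_k$ has rank $d$. Choose $d$ components of the polynomial map $H(\theta,\cdot)$ with independent gradients. Their zero set contains $Z$ and has the same dimension near $P$, so the two sets agree there. ∎

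### D.1 Learning the Average Reward

We use the following case of Ax (1971, Theorem 3).

> Let $\zeta_1,\dots,\zeta_k$, with $k\ge1$, be real analytic functions on an interval. Suppose no nontrivial rational combination of them is constant. Then $\mathbb R(\zeta_1,\dots,\zeta_k,e^{\zeta_1},\dots,e^{\zeta_k})$ has transcendence degree at least $k+1$ over $\mathbb R$.

The forms $\omega$ below also come from Ax's proof.

Let $A=1$. Write $z_{sx}=V_x+r_s-g-V_s$ for the temporal differences at the solution, normalized by $V_1=0$. Let $\beta_s$ solve (6) for row $s$, and put
$$\zeta_{sx}=-\beta_sz_{sx},\qquad E_{sx}=e^{\zeta_{sx}},\qquad q_{sx}=e^\delta p_{sx}E_{sx}.$$
Equations (6) become
$$\sum_xq_{sx}=1,\qquad\sum_xq_{sx}z_{sx}=0 . \tag{9}$$
So $q$ is a positive kernel, and $(g,V)$ solves its Poisson equation. Let $\mu$ be its stationary distribution, and set $w_{sx}=\mu_sq_{sx}/\beta_s$.

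**Step 1: differentiating the Bellman equation.** For any derivation $d$ that vanishes on $\mathbb R$, define
$$\omega_{sx}=\frac{dE_{sx}}{E_{sx}}-d\zeta_{sx},\qquad\eta_{sx}=\frac{dp_{sx}}{p_{sx}}+\omega_{sx}.$$
Then $dq_{sx}=q_{sx}(\eta_{sx}-\beta_s\,dz_{sx}-z_{sx}\,d\beta_s)$. Applying $d$ to (9) gives
$$\sum_xq_{sx}\,dV_x-dV_s-dg=\beta_s^{-1}\sum_xq_{sx}\eta_{sx}, \tag{10}$$
$$\Big(\sum_xq_{sx}z_{sx}^2\Big)d\beta_s=\sum_xq_{sx}\big(z_{sx}\eta_{sx}+(1-\beta_sz_{sx})\,dz_{sx}\big). \tag{11}$$

Equation (10) is a Poisson equation for a positive kernel. It determines $dg$ and $dV$ as linear combinations of the $\eta_{sx}$, and (11) then determines $d\beta$. In particular, the implicit function theorem shows that $g,V,\beta$ are analytic in $P$. Averaging (10) against $\mu$ gives
$$dg=-\sum_{s,x}w_{sx}\eta_{sx}. \tag{12}$$

**Step 2: the weights are generically independent over $\mathbb Q$.** We first express everything as a function of $q$.

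The reward is nonconstant, since $\mathcal U\ne\emptyset$. For any positive kernel $q$, the Poisson equation therefore gives nonconstant vectors $z_s$ with mean zero under $q_s$. So there is a unique $\beta_s>0$ with
$$\sum_xq_{sx}e^{\beta_sz_{sx}}=e^\delta ,$$
and we recover $p_{sx}=e^{-\delta}q_{sx}e^{\beta_sz_{sx}}$. Thus $w$ and $P$ are analytic functions on the connected set of all positive kernels $q$.

Suppose $\sum a_{sx}w_{sx}=0$ on a nonempty open subset of $U'$, for constants $a_{sx}$. By analyticity this identity holds for all positive $q$.

Fix $s$ and a positive row $q_s$, and let every other row tend to $e_s$. The limiting chain is irreducible. So $\mu$ and $z$ converge, and $\mu_s$ and $\beta_s$ have finite positive limits.

For $s'\ne s$, equation (9) gives $z_{s's}\to0$. Hence $\sum_xq_{s'x}e^{Bz_{s'x}}\to1$ for every fixed $B$, which forces $\beta_{s'}\to\infty$. In the limit the identity becomes $\sum_xa_{sx}q_{sx}=0$. Since $s$ and $q_s$ were arbitrary, $a=0$.

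By Baire's theorem, we can now fix $P\in U'$ at which the $n^2$ numbers $w_{sx}$ are linearly independent over $\mathbb Q$.

**Step 3: all exponents are constant on $Z$.** Take an algebraic arc through $P$ in the manifold $Z$ of Lemma D.1, with parameter $\xi$. The function $g$ is constant on it.

Let $\mathbb F$ be the field generated over $\mathbb R$ by the functions $\xi,p,V,\beta,E$ on the arc. Let $d:\mathbb F\to\Omega$ be its universal derivation over $\mathbb R$. The dimension of $\Omega$ over $\mathbb F$ equals the transcendence degree of $\mathbb F$.

Suppose some $\zeta_{sx}$ is nonconstant. Among the $\zeta_{sx}$, choose a maximal family $\zeta_1,\dots,\zeta_k$ that is independent over $\mathbb Q$ modulo constants, with corresponding forms $\omega_1,\dots,\omega_k$. Write
$$\zeta_{sx}=\sum_ja_{sx,j}\zeta_j+\text{const},\qquad a_{sx,j}\in\mathbb Q .$$
Clearing denominators and exponentiating gives a multiplicative relation among the $E$'s. Applying $d$ to both relations shows that $\omega_{sx}=\sum_ja_{sx,j}\omega_j$.

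Each $p_{sx}$ is algebraic over $\mathbb R(\xi)$, so $dp_{sx}$ is a multiple of $d\xi$. By (10) and (11), the $k+1$ elements $d\xi,\omega_1,\dots,\omega_k$ therefore span $\Omega$. Ax's theorem gives $\dim\Omega\ge k+1$, so they form a basis.

Since $dg=0$, the coefficient of $\omega_1$ in (12) vanishes:
$$\sum_{s,x}a_{sx,1}w_{sx}=0 .$$
The coefficients are rational, and the one belonging to $\zeta_1$ equals one. Evaluating at $P$ contradicts Step 2.

All $\zeta_{sx}$ are therefore constant on $Z$ near $P$. By (6), each of the $n$ rows is confined to an affine set of codimension two. Hence $D\ge\operatorname{codim}Z\ge2n$. This proves part 1. ∎

### D.2 Learning the Table

The map $P\mapsto Q^*$ is open on $\mathcal U$. Indeed, the convex function $p\mapsto\sigma_p(z_i)$ is negative somewhere, so it takes both signs near $p_i$. It therefore keeps a nearby zero when $z_i$ is perturbed.

The maps $z_i$ are also open. We can thus choose $P\in U'$ at which every $z_i(Q^*)$ has entries independent over $\mathbb Q$. On $Z$ all $z_i$ are constant. By Lemma C.1, all $\beta_i$ are constant on $Z$ near $P$. Equations (6) give $D\ge2nA$, which proves part 2. ∎

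### D.3 A Matching Scheme

Take $\theta=(Q,(\beta_i)_i)$. Let $Y_i$ be the entry of $z_i(Q)$ at one sampled next state. For each pair $i$, use the two updates
$$e^{-\beta_iY_i}-e^{-\delta}\qquad\text{and}\qquad Y_ie^{-\beta_iY_i}.$$
By (6), their means vanish at the solution.

At the solution, the first mean has zero derivative in $\beta$. Its derivative in $Q$ is $-\beta_ie^{-\delta}$ times that of $\sigma_{p_i}(z_i(Q))$, and these derivatives form an invertible matrix as in B.2. The second mean has a strictly negative derivative in $\beta_i$ and does not involve the other multipliers. The Jacobian is thus block triangular with invertible diagonal blocks. This proves part 3. ∎
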